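# An Elementary Convergence Proof for the Generalized Elastic Net Iteration with Smoothed ℓ₀ Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ye showed that a reweighted least squares iteration for the elastic net with smoothed $\ell_0$ penalty converges to a critical point whenever the parameters $\delta,\lambda_1,\lambda_2$ are positive and fixed. Their proof relies on a theorem counting the solutions of polynomial systems, and the other known route relies on the Łojasiewicz inequality. We give a short proof, for every measurement matrix, data vector and starting point, that needs only elementary linear algebra and the Bolzano–Weierstrass theorem. The main step exhibits $5^N$ functions whose span contains every polynomial on the critical set, where $N$ is the number of unknowns. A small modification also proves convergence for $\lambda_2=0$.

## Keywords

Sparse Vector, Elastic Net Regularization, Smoothed $\ell_0$ Penalty, Reweighted Least Squares, Critical Points

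## 1. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^N$ from measurements $y\approx Ax$, where $A\in\mathbb R^{m\times N}$ [1]. Minimizing the number of nonzero entries is NP-hard [2], so one works with substitutes such as the Lasso [3] or the elastic net [4]. Li and Ye [5] studied the model

$$\min_{x\in\mathbb R^N}\ C(x),\qquad C(x)=\frac12\|Ax-y\|_2^2+\lambda_1\sum_{i=1}^N\frac{x_i^2}{x_i^2+\delta}+\lambda_2\|x\|_2^2, \tag{1}$$

with $\delta,\lambda_1,\lambda_2>0$. They proposed a reweighted least squares iteration, of the kind used for smoothed $\ell_q$ penalties in [6]. Their main result [5, Theorem 1] is that the whole sequence of iterates converges to a critical point of $C$.

A standard descent estimate shows that all cluster points are critical. Since $C$ need not be convex, the difficulty is to show that there is only one cluster point. We know of two earlier ways to do this.

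- Li and Ye turn the critical point equations into a polynomial system and examine its terms of highest degree. They then apply a theorem of Garcia and Li [7] on the number of complex solutions.
- Chouzenoux, Jezierska, Pesquet and Talbot [8, Theorem 3] use the Kurdyka–Łojasiewicz inequality for a class of majorize-minimize methods that covers this penalty. Lange, Won, Landeros and Zhou [9, Proposition 2.12] give a concise general version. This route also shows that the sequence has finite length, but it takes the Łojasiewicz inequality as an input.

In this paper a direct argument, Lemma 2, replaces these outside results. It shows that the critical set is finite, using the critical point equations as they stand and one linear independence check. It needs no complex solutions, degree theory or semialgebraic geometry.

The other ingredients are known, and we prove them in full. Lemma 1 is the usual half-quadratic descent estimate [5] [6] [10]. The passage from finitely many cluster points to convergence goes back to Ostrowski [11]. Counting solutions with a finite-dimensional space closed under multiplication is classical; see Cox [12] for the history. Positive definiteness enters Lemma 2 for the same underlying reason as in [5], and the bound $5^N$ is the one that [7] gives. Our contribution is the explicit spanning set and its closure argument, which we have not seen used for this problem.

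Section 2 sets up the iteration, and Section 3 contains the complete proof of the theorem of Li and Ye. Section 4, which that proof does not need, treats $\lambda_2=0$. Section 5 concludes.

## 2. Problem Reformulation

Put

$$H=A^{\mathrm T}A+2\lambda_2I,\qquad b=A^{\mathrm T}y,\qquad q(t)=(t^2+\delta)^2,\qquad W(x)=\mathrm{Diag}\left[\frac{2\lambda_1\delta}{q(x_i)}\right]_{1\le i\le N}.$$

Then $\nabla C(u)=(H+W(u))u-b$. Hence the set $Z$ of critical points consists of the $u\in\mathbb R^N$ satisfying

$$(Hu)_i=b_i-2\lambda_1\delta\,\frac{u_i}{q(u_i)},\qquad i=1,\dots,N. \tag{2}$$

The iteration of [5, Equation (9)] freezes the weights at the current point. As usual in a convergence statement, we run it without a stopping test.

**Algorithm 1.** Choose any $x^0\in\mathbb R^N$. For $k=0,1,2,\dots$, obtain $x^{k+1}$ from

$$\left(H+W(x^k)\right)x^{k+1}=b. \tag{3}$$

The matrix in (3) is positive definite, so each step is well defined.

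## 3. Convergence of the Algorithm

Throughout this section $\delta,\lambda_1,\lambda_2>0$, so $H$ is positive definite.

**Lemma 1.** *The sequence $x^k$ is bounded, and $x^{k+1}-x^k\to0$.*

*Proof.* The function $r\mapsto r/(r+\delta)$ is concave on $[0,\infty)$, so it lies below its tangent at $r=s^2$. Thus, for all real $s,t$,

$$\frac{s^2}{s^2+\delta}-\frac{t^2}{t^2+\delta}\ \ge\ \frac{\delta}{q(s)}\,(s^2-t^2).$$

Let $M=H+W(x^k)$ and $Q(v)=\frac12v^{\mathrm T}Mv-b^{\mathrm T}v$. Take $s=x_i^k$ and $t=x_i^{k+1}$, multiply by $\lambda_1$ and sum over $i$. Since $Mx^{k+1}=b$, we get

$$C(x^k)-C(x^{k+1})\ \ge\ Q(x^k)-Q(x^{k+1})=\tfrac12(x^k-x^{k+1})^{\mathrm T}M(x^k-x^{k+1}). \tag{4}$$

The right side is at least $\lambda_2\|x^k-x^{k+1}\|_2^2$. So the nonnegative sequence $C(x^k)$ is nonincreasing and converges, which forces $x^{k+1}-x^k\to0$. Finally, $\lambda_2\|x^k\|_2^2\le C(x^k)\le C(x^0)$. □

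The next lemma is the main step.

**Lemma 2.** *The set $Z$ has at most $5^N$ points.*

*Proof.* Let $V$ be the space of real functions on $Z$ spanned by the $5^N$ products

$$p(u)=\prod_{i\in S}\frac{u_i^{a_i}}{q(u_i)},\qquad S\subseteq\{1,\dots,N\},\quad a_i\in\{0,1,2,3\}.$$

The empty product is $1$. Fix one such product $p$.

(a) *If $i\in S$, then $u_i\,p\in V$.* For $a_i\le2$ this is another of the products. For $a_i=3$, use $t^4/q(t)=1-(2\delta t^2+\delta^2)/q(t)$.

(b) *If $i\notin S$, then $(Hu)_i\,p\in V$.* By (2), this function is a linear combination of $p$ and $p\,u_i/q(u_i)$, and both are among the products.

The $N$ linear forms

$$u_i\quad(i\in S),\qquad\qquad (Hu)_i\quad(i\notin S) \tag{5}$$

are linearly independent on $\mathbb R^N$. Indeed, if they all vanish at $v$, then $v^{\mathrm T}Hv=\sum_iv_i(Hv)_i=0$, so $v=0$. Every coordinate $u_j$ is therefore a linear combination of these forms, and (a) and (b) give $u_j\,p\in V$.

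Thus $V$ contains $1$ and is closed under multiplication by each coordinate, so it contains the restriction to $Z$ of every polynomial. Polynomials can take arbitrary values at any $n$ distinct points of $Z$. Hence $n\le\dim V\le5^N$. □

**Theorem 1** (Li and Ye [5]). *Let $\delta,\lambda_1,\lambda_2>0$. For every $A$, $y$ and $x^0$, the sequence $x^k$ defined by (3) converges to a critical point of $C$.*

*Proof.* If a subsequence $x^{k_l}$ tends to $u$, then so does $x^{k_l+1}$, by Lemma 1. Passing to the limit in (3) gives $(H+W(u))u=b$. So every cluster point lies in $Z$, and it remains to show that each bounded coordinate sequence $x_j^k$ converges.

Suppose that $\liminf_kx_j^k<\limsup_kx_j^k$. By Lemma 2, we can choose $t$ strictly between these numbers so that no point of $Z$ has $j$th coordinate $t$. For infinitely many $k$ we have $x_j^k\le t<x_j^{k+1}$. Along these indices $x_j^k\to t$, because $x^{k+1}-x^k\to0$. By boundedness, a further subsequence of $x^k$ converges. Its limit lies in $Z$ and has $j$th coordinate $t$, a contradiction. □

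## 4. Convergence without the ℓ₂ Term

The matrix form of the update printed in [5, Equation (10)] omits the term $2\lambda_2I$, so it is (3) with $\lambda_2=0$. That iteration is still well defined, because $W(x^k)$ is positive definite, and it also converges. The sign argument below follows the idea behind Stewart's bound for weighted least squares solutions [13].

**Theorem 2.** *Let $\delta,\lambda_1>0$ and $\lambda_2=0$. For every $A$, $y$ and $x^0$, the sequence (3) converges to a critical point of the corresponding function $C$.*

*Proof.* The proof of Theorem 1 needs only that $x^k$ is bounded, that $x^{k+1}-x^k\to0$, and that $Z$ is finite. Inequality (4) and statements (a) and (b) remain valid for $H=A^{\mathrm T}A$.

By (4), $C(x^k)$ is nonincreasing, so $Ax^k$ is bounded. Suppose that $x^k$ is unbounded. Along a subsequence, $\|x^k\|_2\to\infty$ and $x^k/\|x^k\|_2\to d$, where $d\ne0$ and $Ad=0$. For large $k$ in this subsequence, $d_ix_i^k>0$ whenever $d_i\ne0$. Then (3) gives the contradiction

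$$0<d^{\mathrm T}W(x^{k-1})x^k=d^{\mathrm T}A^{\mathrm T}(y-Ax^k)=0.$$

So $x^k$ is bounded. The diagonal entries of $W(x^k)$ then have a positive lower bound independent of $k$, and (4) yields $x^{k+1}-x^k\to0$.

If the forms (5) all vanish at $v$, then $\|Av\|_2^2=v^{\mathrm T}Hv=0$, so $Hv=0$. Each form $(Hu)_j$ is therefore a linear combination of the forms (5). By (a) and (b), $V$ contains all powers of $(Hu)_j$. These powers are linearly dependent, so $(Hu)_j$ takes finitely many values on $Z$. For each such value, (2) gives a nonzero polynomial equation for $u_j$. Hence $Z$ is finite. □

## 5. Conclusion

For fixed $\delta,\lambda_1,\lambda_2>0$, the convergence theorem of Li and Ye follows from a tangent line inequality, a dimension count and a crossing argument. The dimension count takes the place of both the Garcia–Li theorem and the Łojasiewicz inequality, and the same method handles $\lambda_2=0$. As in [5], the limit is shown to be a critical point, and it need not be a global minimizer.
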